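# On the optimal modulus of continuity for differentiability of randomized stopping rewards of Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Lévy process is stopped at a bounded state dependent rate, and a bounded payoff is collected under positive discounting. Rate and payoff may have finitely many jumps and have a concave modulus of continuity $\omega$ in between. We show that the reward is $C^1$ for all such data and all Lévy processes with local times (that is, with bounded continuous resolvent densities) if and only if $\omega(h)=O(h\log^2(1/h))$. For processes with jointly continuous local times the exact condition is $\omega(h)=O(h\log^4(1/h))$. Beyond either threshold the reward can be nowhere differentiable.

*2020 MSC:* Primary 60G40; secondary 60G51, 60J35, 60J55

*Key words:* reward functional, Markovian randomized stopping times, Lévy process, local time, modulus of continuity, sumsets

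## 1. Introduction

Equilibria of stopping games are often computed by pasting together pieces of a reward functional
$$J_\tau(x):=\mathbb E_x[e^{-r\tau}g(X_\tau)].$$
A typical strategy stops the process $X$ at a rate $\psi\ge0$, that is, at the time
$$\tau=\inf\Big\{t\ge0:\int_0^t\psi(X_s)\,ds\ge E\Big\},\tag{1}$$
where $E$ is an independent standard exponential variable. Equilibrium rates may jump, and the pasting requires $J_\tau$ to be $C^1$ across the jumps. Schultz [17, Theorem 1 (iii)] proved this for nondegenerate linear diffusions with Lipschitz coefficients, Hölder continuous $g$ and piecewise Hölder continuous $\psi$.

Diffusions do not put the Hölder condition to a test. Their Feynman–Kac semigroups are $C^1$ in space even for bounded measurable potentials, see [14]. However, the Markovian randomized stopping times of [17] are built from jointly continuous local times, which many jump processes possess as well. We ask how much regularity of $\psi$ and $g$ is needed when local times are all that is assumed, and we answer this for Lévy processes.

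Schauder estimates for Lévy generators, such as those in [1, 4, 10], assume a stable-like structure, scaling conditions or gradient bounds. Explicit formulas for state dependent killing are available for processes with one-sided jumps [11]. None of these properties follows from the existence of local times, which is a condition of integrability on the characteristic exponent $\Psi$.

A short computation shows why some smoothing can nevertheless be expected. Let $X$ be symmetric, so that it has local times exactly if $1/(1+\Psi)$ is integrable. Suppose that $\Psi(N)=L^2$ for a large $N$, with $1\le L\le\sqrt N$. As $\sqrt\Psi$ is subadditive and grows at most linearly, $1+\Psi(kN+\eta)\le C(k^2L^2+\eta^2)$ for $k\in\mathbb N$. Hence
$$\int_{\mathbb R}\frac{d\xi}{1+\Psi(\xi)}\ \ge\ c\sum_{1\le k\le N/L}\int_{-N/2}^{N/2}\frac{d\eta}{k^2L^2+\eta^2}\ \ge\ c'\,\frac{\log N}{L}.\tag{2}$$
So the resolvent damps the frequency $N$ by a factor of order $\log^2N$ at least.

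Our main contribution is that this factor determines the exact threshold, also without symmetry. For $r>0$, bounded data and $\tau$ as in (1), the piecewise modulus $h\log^2(1/h)$ gives a $C^1$ reward for every Lévy process with local times, and no larger order does. Joint continuity of the local times moves the threshold to exactly $h\log^4(1/h)$. Theorem 1 contains both statements and the corresponding optimal lower bounds for $|\Psi|$. It also shows that the positive statement fails if forced stopping outside an open set, which [17] allows, is added to (1).

## 2. General framework

Let $X$ be a real Lévy process, started at $x$ under $\mathbb P_x$, with $\mathbb E_0[e^{i\xi X_t}]=e^{-t\Psi(\xi)}$ and
$$\Psi(\xi)=-ib\xi+\tfrac12\sigma^2\xi^2+\int\big(1-e^{i\xi y}+i\xi y\mathbf 1_{\{|y|\le1\}}\big)\,\Pi(dy).$$
We write $\hat f(\xi):=\int e^{i\xi x}f(x)\,dx$, and $|K|$ for the Lebesgue measure of a set $K$. The resolvent is $U^qf(x):=\mathbb E_x\int_0^\infty e^{-qt}f(X_t)\,dt$.

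We say that $X$ *has local times*, and write $X\in\mathcal L_2$, if for each $q>0$ there is a bounded continuous $u^q$ with $U^qf(x)=\int f(x+y)u^q(y)\,dy$. Compound Poisson processes aside, these are exactly the Lévy processes for which each point is regular for itself. For such a process the hitting time $T_0$ of $0$ satisfies
$$\mathbb E_x[e^{-qT_0}]=u^q(-x)/u^q(0).\tag{3}$$
For these facts see [5, Chapters II and V] or [16, Section 43].

Let $X\in\mathcal L_2$. We have $\widehat{u^q}=1/(q+\Psi)$, so $|\Psi(\xi)|\to\infty$ as $|\xi|\to\infty$ by the Riemann–Lebesgue lemma. Moreover $\operatorname{Re}\widehat{u^t}\ge0$, and $u^t\le u^1$ for $t\ge1$. Integrating $\operatorname{Re}\widehat{u^t}$ against $e^{-\varepsilon\xi^2}$ and letting $\varepsilon\searrow0$ therefore gives
$$\int\operatorname{Re}\frac1{t+\Psi(\xi)}\,d\xi\le2\pi\|u^1\|_\infty,\qquad t\ge1.\tag{4}$$
We set
$$\rho:=\operatorname{Re}\frac1{1+\Psi},\qquad\delta(x)^2:=\int(1-\cos x\xi)\rho(\xi)\,d\xi,\qquad\mu(\varepsilon):=|\{x\in[0,1]:\delta(x)<\varepsilon\}|,$$
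and denote the nondecreasing rearrangement of $\delta$ on $[0,1]$ by $\bar\delta$.

Let $\mathcal L_4$ be the class of all $X\in\mathcal L_2$ whose local times have a jointly continuous version. The indices $2$ and $4$ anticipate the exponents in Theorem 1. By the theorem of Barlow and Hawkes [2, 3], a process in $\mathcal L_2$ belongs to $\mathcal L_4$ if and only if
$$\int_0^1\frac{\bar\delta(h)}{h\sqrt{\log(1/h)}}\,dh=2\int_0^\infty\sqrt{\log(1/\mu(\varepsilon))}\,d\varepsilon<\infty.\tag{5}$$
The two integrals agree by Fubini's theorem.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. By concavity, $N\mapsto N\omega(1/N)$ is nondecreasing and
$$\min(s,1)\,\omega(h)\le\omega(sh)\le(1+s)\,\omega(h),\qquad s,h\ge0.\tag{6}$$
The space $C^\omega$ consists of all bounded $f:\mathbb R\to\mathbb R$ with $|f(x)-f(y)|\le C\omega(|x-y|)$ for some $C$. A bounded $f$ is *piecewise $C^\omega$* if this inequality holds on each component of $\mathbb R\setminus\{x_1,\dots,x_n\}$, for finitely many points $x_i$. Both classes are closed under sums and products. Away from the $x_i$, a piecewise $C^\omega$ function is the sum of a $C^\omega$ function and a linear combination of the indicators $\mathbf 1_{(x_i,\infty)}$.

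Throughout, $r>0$ is fixed, $\tau$ is given by (1), and the payoff is $0$ on $\{\tau=\infty\}$.

## 3. Main result

**Theorem 1.** Let $p\in\{2,4\}$, let $\omega$ be a modulus, and consider the condition
$$\limsup_{h\searrow0}\frac{\omega(h)}{h\log^p(1/h)}<\infty.\tag{7}$$

(i) If (7) holds, then $J_\tau\in C^1(\mathbb R)$ for every $X\in\mathcal L_p$ and all piecewise $C^\omega$ functions $\psi\ge0$ and $g$.

(ii) If (7) fails, there is a symmetric $X\in\mathcal L_p$ with bounded jumps for which $J_\tau$ is nowhere differentiable in each of two situations: for $g=1$ and some $\psi\in C^\omega$ with $r/3\le\psi\le r$, and for $\psi=1$ and some $g\in C^\omega$.

(iii) Every $X\in\mathcal L_p$ satisfies $|\Psi(\xi)|/\log^p|\xi|\to\infty$ as $|\xi|\to\infty$. Conversely, if $w:[2,\infty)\to(0,\infty)$ is nondecreasing and $\limsup_{N\to\infty}w(N)/\log^pN=\infty$, then some symmetric $X\in\mathcal L_p$ satisfies $\liminf_{\xi\to\infty}\Psi(\xi)/w(\xi)=0$.

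(iv) There is a symmetric $X\in\mathcal L_4$ such that $x\mapsto\mathbb E_x[e^{-rT_0}]$, the reward for stopping on exit from $\mathbb R\setminus\{0\}$ with payoff $1$, is not Hölder continuous on any nonempty open interval.

**Remark.** The thresholds concern the worst process in each class, and an individual process may need much less. By (iii) and Fourier inversion, every symmetric Lévy process with local times has $C^\infty$ transition densities. For comparison, integrability of $1/(1+\Psi)$ yields bounded continuous densities through [9, Proposition 6], while [9, Theorem 1] passes from bounded to smooth densities when $\Psi$ is monotone on $[0,\infty)$.

The core of the proof is Lemma 4. It replaces (2) by a bound on the measure of the sublevel sets of $|\Psi|$, valid without symmetry. Lemmas 5 and 6 turn this bound into smoothing by the resolvent, and Lemma 7 constructs the extremal processes.

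Below, $c$ and $C$ denote positive constants whose values may change. They may depend on the process, the data and $q$, but not on running parameters such as $N,n,k,t,z$. We begin by reducing the problem to the resolvent.

**Lemma 2.** Let $\psi\ge0$ and $g$ be bounded and measurable, $M:=\sup\psi$ and $q:=r+M$. Then $J_\tau$ is the only bounded measurable solution of
$$J=U^q[\psi g+(M-\psi)J].\tag{8}$$
If $X\in\mathcal L_2$ and $\psi,g$ are piecewise $C^\omega$, then $J_\tau\in C^\omega$.

*Proof.* Equation (8) is the usual Feynman–Kac identity. Let $B_t:=\int_0^t(M-\psi)(X_s)\,ds$. Conditioning on $X$ gives
$$J_\tau(x)=\mathbb E_x\int_0^\infty e^{-qt+B_t}(\psi g)(X_t)\,dt.$$
Insert $e^{B_t}=1+\int_0^t(M-\psi)(X_s)e^{B_t-B_s}ds$. Fubini's theorem and the Markov property at time $s$ yield (8). The right hand side of (8) is a contraction in the supremum norm with constant $M/q<1$, which gives uniqueness.

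Let $\Delta_zf:=f(\cdot+z)-f$. A piecewise $C^\omega$ function satisfies $|\Delta_zf|\le C\omega(|z|)+C\sum_i\mathbf 1_{[x_i-|z|,x_i+|z|]}$. As $u^q$ is bounded and integrable, (6) gives
$$U^q|\Delta_zf|\le C\omega(|z|)+C\min(|z|,1)\le C\omega(|z|).$$
Since $U^q$ commutes with translations, (8) implies
$$\Delta_zJ_\tau=U^q\big[\Delta_z(\psi g)-J_\tau\Delta_z\psi+(M-\psi(\cdot+z))\Delta_zJ_\tau\big].$$
Thus $\|\Delta_zJ_\tau\|_\infty\le C\omega(|z|)+\frac Mq\|\Delta_zJ_\tau\|_\infty$, and the claim follows. ∎

For $K\subset\mathbb R$ let $K^{(n)}:=K+\dots+K$, with $n$ summands.

**Lemma 3.** If $K\subset\mathbb R$ is compact with diameter at least $N>0$, then
$$|K^{(2n)}|\ge n\min(N,n|K|),\qquad n\in\mathbb N.$$

**Remark.** This is a simple form of an inequality of Ruzsa [15], and the reduction to the circle is his idea. We use the Raikov–Kneser inequality [8]: nonempty compact subsets $A,B$ of a circle group of length $d$ satisfy $|A+B|\ge\min(d,|A|+|B|)$.

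*Proof.* After a translation, $\min K=0$ and $\max K=d\ge N$. The image of $K$ in $\mathbb R/d\mathbb Z$ has measure $|K|$. So the image of $K^{(n)}$ has measure at least $\min(d,n|K|)$. As $K^{(2n)}\supset K^{(n)}+\{0,d,\dots,nd\}$, each point of this image has more than $n$ preimages in $K^{(2n)}$. ∎

For $X\in\mathcal L_2$ and $N\ge2$ we define
$$\gamma(N):=\frac1{\log^2N}+\int_{\{N^{1/8}<|\Psi|\le N\}}\rho(\xi)\,d\xi,\qquad\ell(N):=\frac{\log N}{\gamma(N)}.$$
Note that $\ell(N)\le\log^3N$.

**Lemma 4.** Let $X\in\mathcal L_2$. For all sufficiently large $N$ and $s\in\{2,3\}$,
$$\min_{|\xi|\ge N}|\Psi(\xi)|\ge c\,\ell(N)^2,\qquad\int_{|\xi|\ge N}|\Psi(\xi)|^{-s}\,d\xi\le C\,\ell(N)^{1-2s}.\tag{9}$$

**Remark.** Sumset inequalities were applied to level sets of characteristic functions by Halász [6]. Here we use in addition that one distant point in a level set makes its sumsets grow quadratically. Without symmetry, $\rho$ gives little control on the set where $\operatorname{Re}\Psi$ is much smaller than $|\Psi|$. The recursion (13) deals with this set.

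*Proof.* Let $S(t):=\{\xi:|\Psi(\xi)|\le t\}$, which is compact, and $V(t):=|S(t)|$.

*Step 1: general bounds.* The Lévy–Khintchine formula gives
$$\Psi(\xi)+\Psi(\eta)-\Psi(\xi+\eta)=-\sigma^2\xi\eta+\int(1-e^{i\xi y})(1-e^{i\eta y})\,\Pi(dy)$$
and $2\operatorname{Re}\Psi(\xi)=\sigma^2\xi^2+\int|1-e^{i\xi y}|^2\,\Pi(dy)$. By the Cauchy–Schwarz inequality,
$$|\Psi(\xi+\eta)-\Psi(\xi)-\Psi(\eta)|\le2\sqrt{\operatorname{Re}\Psi(\xi)\operatorname{Re}\Psi(\eta)}.$$
In particular $\sqrt{\operatorname{Re}\Psi}$ is subadditive, and induction on $n$ yields
$$K\subset S(t)\cap\{\operatorname{Re}\Psi\le a\}\quad\Longrightarrow\quad K^{(n)}\subset S\big(nt+n(n-1)a\big).\tag{10}$$
The choice $a=t$ gives $S(t)^{(n)}\subset S(n^2t)$. Since $S(1)$ contains an interval around $0$, this proves the lower bound in
$$c\sqrt t\le V(t)\le Ct,\qquad t\ge1.\tag{11}$$
The upper bound follows from (4), because $\operatorname{Re}\frac1{t+\Psi}\ge\frac1{4t}$ on $S(t)$.

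Now let $N$ be large and $\ell:=\ell(N)$. Let $T:=\min_{|\xi|\ge N}|\Psi(\xi)|\ge1$, attained at $\xi_0$. We claim that
$$V(t)\le Ct/\ell\qquad\text{for }T\le t\le N^{1/4}/16.\tag{12}$$
In Steps 2 and 3 we prove this claim, so we may assume $T\le N^{1/4}/16$ there.

*Step 2: one good level.* Put $t_j:=32^jN^{1/4}$, $v_j:=V(t_j)/t_j$ and $\nu:=\lfloor\log N/(4\log32)\rfloor$. For $j\le2\nu$ we have $t_j\le N^{3/4}$, and therefore $V(t_j)<N$ by (11).

For $0\le j<2\nu$ consider the compact set
$$K_j:=S(t_j)\cap\{\operatorname{Re}\Psi\le t_j/16\}.$$
It contains $0$ and $\xi_0$, so its diameter is at least $N$. By (10), $K_j^{(16)}\subset S(31t_j)\subset S(t_{j+1})$. Lemma 3 gives $V(t_{j+1})\ge8\min(N,8|K_j|)$. Since $V(t_{j+1})<N$, we obtain
$$|K_j|\le V(t_{j+1})/64=t_jv_{j+1}/2.$$
On $S(t_j)\setminus K_j$ we have $t_j/16<|\Psi|\le t_j$ and
$$\rho\ge\frac{\operatorname{Re}\Psi}{|1+\Psi|^2}\ge\frac{t_j/16}{(2t_j)^2}=\frac1{64t_j}.$$
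With $e_j:=\int_{S(t_j)\setminus K_j}\rho\,d\xi$ it follows that
$$v_j\le\tfrac12v_{j+1}+64e_j,\qquad0\le j<2\nu.\tag{13}$$

The sets $S(t_j)\setminus K_j$ are disjoint subsets of $\{N^{1/8}<|\Psi|\le N\}$. Hence $\sum_{j<2\nu}e_j\le\gamma(N)$. Iterating (13) and using $v_{j+\nu}\le C$, we get
$$v_j\le C2^{-\nu}+64\sum_{i=0}^{\nu-1}2^{-i}e_{j+i},\qquad0\le j<\nu.$$
We average over these $j$. As $2^{-\nu}\le2N^{-1/20}$ and $\ell\le\log^3N$, there is an index $j<\nu$ with
$$v_j\le CN^{-1/20}+128\,\gamma(N)/\nu\le C/\ell.$$

*Step 3: all lower levels.* Fix this $j$ and let $T\le t\le N^{1/4}/16$. The integer $n:=\lfloor\frac12\sqrt{t_j/t}\rfloor$ is at least $\frac14\sqrt{t_j/t}$, and $S(t)^{(2n)}\subset S(4n^2t)\subset S(t_j)$. Since $0,\xi_0\in S(t)$ and $V(t_j)<N$, Lemma 3 gives $n^2V(t)\le V(t_j)$. Thus $V(t)\le16tv_j$, which proves (12).

*Step 4: conclusion.* If $T\le N^{1/4}/16$, then (11) and (12) give $c\sqrt T\le CT/\ell$, so $T\ge c\ell^2$. Otherwise this bound follows from $\ell\le\log^3N$. Finally, we use (12) up to the level $N^{1/4}/16$ and (11) above it to get
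$$\int_{|\xi|\ge N}|\Psi|^{-s}d\xi\le s\int_T^\infty\frac{V(t)}{t^{s+1}}\,dt\le\frac C\ell\,T^{1-s}+CN^{(1-s)/4}\le C\ell^{1-2s}.\qquad∎$$

The next lemma is the only step towards Theorem 1 (i) at which the two classes differ. Let $R_k:=2^{2^k}$ and $\ell_k:=\ell(R_k)$.

**Lemma 5.** If $p\in\{2,4\}$ and $X\in\mathcal L_p$, then $\sum_k2^{pk}\ell_k^{-2}<\infty$.

**Remark.** For $p=4$ the argument resembles the classical necessary conditions for continuity of random Fourier series, cf. [12]. We group the frequencies by the size of $|\Psi|$.

*Proof.* We have to show $\sum_k2^{(p-2)k}\gamma(R_k)^2<\infty$. Since $R_k^{1/8}=R_{k-3}$, each $\xi$ lies in at most three of the sets $\{R_k^{1/8}<|\Psi|\le R_k\}$. By (4), $\sum_k\gamma(R_k)<\infty$. This settles $p=2$.

Let $p=4$, $\rho_k:=\rho\mathbf 1_{\{|\Psi|>R_k\}}$ and $\beta_k:=\int\rho_k\,d\xi$. As $\gamma(R_{k+3})\le C4^{-k}+\beta_k$, it suffices to prove
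$$\sum_k\sqrt{2^k\beta_k}<\infty.$$
The indices with $\beta_k<8\pi R_k^{-1/2}$ contribute a finite amount. Let $\mathcal K$ be the set of the remaining indices.

The function $\rho_k$ is even, so $\delta^2\ge\beta_k-\widehat{\rho_k}$. Moreover $0\le\rho_k\le1/R_k$, because $\rho\le1/|\Psi|$. For $k\in\mathcal K$, Chebyshev's inequality and Plancherel's theorem give
$$|\{\delta^2<\beta_k/2\}|\le|\{\widehat{\rho_k}>\beta_k/2\}|\le\frac{8\pi}{\beta_k^2}\int\rho_k^2\,d\xi\le\frac{8\pi}{\beta_kR_k}\le R_k^{-1/2}.$$
So $\varepsilon^2\le\beta_k/2$ implies $2^{k-1}\log2\le\log(1/\mu(\varepsilon))$. Summing a geometric series, we find
$$\sum_{k\in\mathcal K}2^{k/2}\mathbf 1_{\{\varepsilon^2\le\beta_k/2\}}\le C\sqrt{\log(1/\mu(\varepsilon))},\qquad\varepsilon>0.$$
Integration over $\varepsilon$ and (5) finish the proof. ∎

**Lemma 6.** Let $p\in\{2,4\}$, $X\in\mathcal L_p$ and $q>0$, and assume (7). Then $U^qf\in C^1(\mathbb R)$ for every piecewise $C^\omega$ function $f$.

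**Remark.** The removal of large jumps and the bound on $\Psi_0'$ are as in the proof of [9, Theorem 1], where that bound is attributed to Hoh. The passage from $L^2$ to $L^1$ is the Carlson–Beurling inequality.

*Proof.* The function $U^q\mathbf 1_{(z,\infty)}(x)=\int_{z-x}^\infty u^q(y)\,dy$ is $C^1$, and $U^q$ ignores changes at finitely many points. So we may assume $f\in C^\omega$.

Fix a real even Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-2,2]$. Let $\phi_N:=N\phi(N\,\cdot)$. We first show that, for large $N$ and $\ell:=\ell(N)$,
$$\|u^q-u^q*\phi_N\|_1\le C\ell^{-2}.\tag{14}$$
Write $\Psi=\Psi_0+\Psi_1$ with $\Psi_1(\xi):=\int_{|y|>1}(1-e^{i\xi y})\,\Pi(dy)$. The Fourier transform of $u^q-u^q*\phi_N$ equals
$$F\cdot\Big(1-\frac{\Psi_1}{q+\Psi}\Big),\qquad\text{where }F(\xi):=\frac{1-\hat\phi(\xi/N)}{q+\Psi_0(\xi)}.$$
The bracket is the Fourier transform of a finite signed measure that does not depend on $N$. It therefore suffices to show that $F=\hat H$ with $\|H\|_1\le C\ell^{-2}$.

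The function $F$ is $C^1$ and vanishes on $[-N,N]$. For $|\xi|\ge N$ we have $|q+\Psi_0|\ge|\Psi|/2\ge1$, since $\Psi_1$ is bounded and $N$ is large. For these $\xi$ the Cauchy–Schwarz inequality also gives
$$|\Psi_0'(\xi)|=\Big|-ib+\sigma^2\xi+i\int_{|y|\le1}y(1-e^{i\xi y})\,\Pi(dy)\Big|\le C|\Psi(\xi)|^{1/2}.$$
Hence $|F|\le C|\Psi|^{-1}$ and $|F'|\le CN^{-1}|\Psi|^{-1}+C|\Psi|^{-3/2}$ there. By (9),
$$\|F\|_2^2\le C\ell^{-3},\qquad\|F'\|_2^2\le CN^{-2}\ell^{-3}+C\ell^{-5}\le C\ell^{-5}.$$
Thus $F=\hat H$ for some $H\in L^2$, and
$$\|H\|_1^2\le\frac\pi\ell\int(1+\ell^2x^2)|H(x)|^2dx=\frac{\|F\|_2^2+\ell^2\|F'\|_2^2}{2\ell}\le C\ell^{-4}.$$
This proves (14).

As $\phi$ is even, (14) also holds for $u:=u^q(-\,\cdot)$, and $U^qf=f*u$. Let $d_k:=u*(\phi_{R_{k+1}}-\phi_{R_k})$ and let $k_0$ be large. By (14) and Lemma 5,
$$U^qf=f*u*\phi_{R_{k_0}}+\sum_{k\ge k_0}f*d_k$$
with uniform convergence, and every term is smooth. Using $\int\phi'=0$, (6) and (7), we have for large $N$
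$$|(f*\phi_N)'(x)|=N\Big|\int\big(f(x-y/N)-f(x)\big)\phi'(y)\,dy\Big|\le CN\omega(1/N)\le C\log^pN.$$
Since $d_k=\phi_{2R_{k+1}}*d_k$, it follows that
$$\|(f*d_k)'\|_\infty\le C2^{pk}\|d_k\|_1\le C2^{pk}\big(\ell_k^{-2}+\ell_{k+1}^{-2}\big).$$
By Lemma 5 the series of derivatives converges uniformly. ∎

We turn to the examples. They are designed to make (2) sharp along a sequence of frequencies.

**Lemma 7.** Let $p\in\{2,4\}$ and let $w$ be as in Theorem 1 (iii). There are numbers $s_n>0$ and integers $N_n\ge4$, with $N_{n+1}$ a multiple of $2N_n$, such that
$$\Psi(\xi):=\sum_{n\ge1}s_n^2N_n^2\big(1-\cos(\xi/N_n)\big)\tag{15}$$
is the exponent of a process in $\mathcal L_p$ and
$$1+\Psi(2\pi N_n)\le1+2\pi^2N_n^2\sum_{m>n}s_m^2\le C2^{-n}w(N_n),\qquad n\ge1.\tag{16}$$

**Remark.** Lacunary atomic Lévy measures are a classical source of irregular exponents, see [13] and [9, Examples 4 and 5]. The point here is the choice of weights, which preserves the local times.

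*Proof.* Start with $N_0:=2$ and $s_1:=1$. Given $N_{n-1}$ and $s_n$, choose a multiple $N_n$ of $2N_{n-1}$ such that $L_n:=4^ns_n^{-1}\log^{p/2}N_n$ satisfies
$$2^nL_n^2\le w(N_n)\qquad\text{and}\qquad s_{n+1}:=L_n/N_n\le s_n/2.$$
This is possible because, by monotonicity, $w(N)/\log^pN$ is unbounded along the multiples of any integer. Note that $s_n\le1\le L_n$.

The measure with mass $s_n^2N_n^2/2$ at each of the points $\pm1/N_n$ has second moment $\sum_ns_n^2<\infty$. So (15) is the exponent of a symmetric Lévy process with bounded jumps. At $\xi=2\pi N_n$ the first $n$ terms of (15) vanish. Together with $1-\cos z\le z^2/2$ and $N_n^2\sum_{m>n}s_m^2\le2L_n^2$, this gives (16).

Let $I_n:=\{\pi N_n\le|\xi|<\pi N_{n+1}\}$. For $\xi\in I_n$ write $|\xi|=2\pi kN_n+\eta$ with $k\in\mathbb N$ and $-\pi N_n\le\eta<\pi N_n$. We keep the terms $n$ and $n+1$ of (15) and use $1-\cos z\ge cz^2$ on $[-\pi,\pi]$. This gives
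$$\Psi(\xi)\ge c\big(s_n^2\eta^2+s_{n+1}^2\xi^2\big)\ge c\big(s_n^2\eta^2+k^2L_n^2\big).\tag{17}$$
Integrating over $\eta$ and summing over $k$, we obtain
$$a_n:=\int_{I_n}\frac{d\xi}{\Psi(\xi)}\le C\sum_{k\le N_n}\frac1{s_nkL_n}+C\sum_{k>N_n}\frac{N_n}{k^2L_n^2}\le C\,\frac{\log N_n}{s_nL_n}=C4^{-n}\log^{1-p/2}N_n.$$
Hence $1/(q+\Psi)$ is integrable for every $q>0$, and $X\in\mathcal L_2$ by Fourier inversion.

Let $p=4$. By (17), $\Psi(\xi)\ge c\xi^2/N_n^2$ on $I_n$. Since $\int(1-\cos h\xi)\xi^{-2}d\xi=\pi h$ for $h\ge0$, we get
$$\delta(h)\le Ch+C\sum_{n\ge1}\min\big(\sqrt{a_n},N_n\sqrt h\big),$$
where the first term accounts for $|\xi|<\pi N_1$. The right hand side is nondecreasing in $h$, so it also bounds $\bar\delta$. Insert it into the first integral in (5) and split the integral of the $n$-th term at $h=N_n^{-4}$. That term contributes at most $CN_n^{-1}+C\sqrt{a_n\log N_n}\le C2^{-n}$. So (5) holds and $X\in\mathcal L_4$. ∎

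*Proof (of Theorem 1).*

(i) By Lemma 2, $J_\tau\in C^\omega$. Thus $\psi g+(M-\psi)J_\tau$ is piecewise $C^\omega$, and the claim follows from (8) and Lemma 6.

(ii) Take the process of Lemma 7 with $w(N):=N\omega(1/N)$, and set
$$f_0(x):=\sum_{n\ge1}2^{-n}\omega(1/N_n)\cos(2\pi N_nx).$$
Then $|f_0|\le\omega(1)$. By (6), $\omega(1/N)\min(Nh,1)\le\omega(h)$, so $f_0\in C^\omega$. For $q>0$ the function $G:=U^qf_0$ is given by
$$G(x)=\sum_{n\ge1}\alpha_n\cos(2\pi N_nx),\qquad\alpha_n:=\frac{2^{-n}\omega(1/N_n)}{q+\Psi(2\pi N_n)},$$
and (16) shows that $N_n\alpha_n\ge c$.

The standard argument for lacunary series, cf. [7], now shows that $G$ is nowhere differentiable. Let $\theta$ be a Schwartz function such that $\hat\theta(2\pi)=1$ and $\hat\theta$ is supported in $(\pi,4\pi)$. Then $\int\theta(y)\,dy=\int y\theta(y)\,dy=0$. Since $N_{n+1}\ge2N_n$, we have
$$\int N_n\big(G(x+y/N_n)-G(x)\big)\theta(y)\,dy=\tfrac12N_n\alpha_ne^{2\pi iN_nx}.$$
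If the bounded function $G$ were differentiable at $x$, the left hand side would tend to $G'(x)\int y\theta(y)\,dy=0$ by dominated convergence. This contradicts $N_n\alpha_n\ge c$.

For $\psi=1$ and $g=f_0$, equation (8) reads $J_\tau=U^{r+1}f_0$, which is nowhere differentiable. For $g=1$ define
$$f:=\frac r8\Big(3+\frac{f_0}{\omega(1)}\Big),\qquad J:=U^rf,\qquad\psi:=\frac f{1-J}.$$
The functions $f$ and $J$ belong to $C^\omega$, with $r/4\le f\le r/2$ and $1/4\le J\le1/2$. Hence $\psi\in C^\omega$ and $r/3\le\psi\le r$. With $M$ and $q$ as in Lemma 2, the resolvent equation gives
$$J=U^q[f+MJ]=U^q[\psi+(M-\psi)J].$$
By uniqueness in Lemma 2, $J_\tau=J=\frac38+\frac r{8\omega(1)}U^rf_0$. This function is nowhere differentiable.

(iii) For large $k$ and $R_k\le|\xi|<R_{k+1}$, Lemma 4 gives $|\Psi(\xi)|/\log^p|\xi|\ge c\,2^{-pk}\ell_k^2$. This tends to infinity by Lemma 5. For the process of Lemma 7, (16) gives $\Psi(2\pi N_n)/w(2\pi N_n)\le C2^{-n}$.

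(iv) Take the process of Lemma 7 with $p=4$ and $w(N):=\log^5N$. By (3) it suffices to consider $u^r$. Suppose that $u^r$ is Hölder continuous of order $\alpha\in(0,1)$ on some open interval. Let $\varphi\ge0$ be a nonzero smooth function with compact support in that interval. Then $\varphi u^r$ is Hölder continuous with compact support, so
$$A_n:=\widehat{\varphi u^r}(2\pi N_n)=\int_0^\infty e^{-rt}\,\mathbb E_0\big[e^{2\pi iN_nX_t}\varphi(X_t)\big]\,dt=O(N_n^{-\alpha}).\tag{18}$$

Write $X=Y+Z$ with independent Lévy processes $Y$ and $Z$, where $Y$ corresponds to the first $n$ terms of (15). Then $N_nY_t\in\mathbb Z$ and $\mathbb E_0[e^{2\pi iN_nZ_t}]=e^{-t\Psi(2\pi N_n)}$. By (16), $\mathbb E_0|Z_t|\le C\sqrt t\,N_n^{-1}\log^{5/2}N_n$. In (18) we replace $\varphi(X_t)$ by $\varphi(Y_t)$, use independence, and then replace $\varphi(Y_t)$ by $\varphi(X_t)$ again. This gives
$$A_n=\int_0^\infty e^{-(r+\Psi(2\pi N_n))t}\,\mathbb E_0[\varphi(X_t)]\,dt+O\big(N_n^{-1}\log^{5/2}N_n\big).\tag{19}$$

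Fix $m\in\mathbb N$ and $j\in\mathbb Z$ with $\varphi(j/N_m)>0$. The $m$-th term of (15) belongs to a compound Poisson process, which equals $j/N_m$ at time $t\le1$ with probability at least $ct^{|j|}$. The rest of $X$ is independent of it and tends to $0$ in probability as $t\searrow0$. Thus $\mathbb E_0[\varphi(X_t)]\ge ct^{|j|}$ for small $t$. By (16), the integral in (19) is at least
$$c\big(1+\Psi(2\pi N_n)\big)^{-|j|-1}\ge c\,(\log N_n)^{-5|j|-5}.$$
For large $n$ this contradicts (18). ∎
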